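# Hybrid Inverse Reinforcement Learning with an Unrealizable Expert: Matching the Best Stable Clone without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

When the learner cannot represent the expert, many policies fit the demonstrations equally well, and only some of them survive their own mistakes. Ren et al. (2024) conjectured that hybrid learning, which combines demonstrations with ordinary episodes, avoids compounding errors in this setting. We show that this is false in general and true when the policy class contains a *stable clone*. Such a policy has per-step error $\epsilon\le 10^{-3}/\tau$ on the expert's states and never fails from the start distribution. From any state, within $\tau$ steps, it either approximately returns to its usual state distribution or fails visibly.

For finite policy and reward classes, our algorithm matches the imitation gap of the best stable clone to within any $\delta$ in total return over $H$ steps. It also loses at most $40\tau\epsilon H+\delta$ to the expert under every reward in $[0,1]$. It uses no resets, expert queries, critic class or model class, and it assumes nothing about the other policies. With $A$ actions, it needs polynomially many demonstrations and $(2H/\delta)^{O(\tau\log A)}$ episodes, times a logarithm of the class sizes. If the demonstrations cover the clone's short trajectory segments except for $b$ decisions each, the exponent falls to $O(b+1)$. The exponential dependence on $\tau$ in the first bound, and on $b$ in the second, is necessary. The guarantees concern samples: the algorithm enumerates the policy class.

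## 1. Introduction

A learner with a smaller network or fewer sensors than the expert must make mistakes. Behavioral cloning makes them rare on the expert's states, but it cannot see what follows them. A per-step error of $\epsilon$ can then cost $\epsilon H^2$ over a horizon of $H$ (Ross & Bagnell, 2010). DAgger (Ross et al., 2011) avoids this by querying the expert on the learner's states. Inverse reinforcement learning (IRL; Ziebart et al., 2008) avoids it by solving reinforcement learning problems, at a cost that can be exponential in $H$. Resets to expert states reduce that cost (Swamy et al., 2023), but a physical system seldom offers them.

Ren et al. (2024) proposed *hybrid* IRL, in which policy search uses the demonstrations together with ordinary episodes. Their analysis assumes that the expert is in the policy class. They conjectured that the hybrid approach shares the robustness of MaxEnt IRL and DAgger when this assumption fails. We read the conjecture as a question about hybrid access: *can demonstrations and a modest number of ordinary episodes identify the policies that recover from their own mistakes?*

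The obstacle is that a large class cannot be tested one policy at a time. Importance sampling tests all policies at once, but only on short stretches of an episode. Short tests suffice if every policy quickly forgets its past. Compounding error is precisely the failure of that assumption. A bad policy can look fine in every short test while it accumulates damage that the learner cannot read off the state. So we ask a narrower question: *is it enough that one unknown policy in the class forgets its past?*

It is enough, provided that this policy fits the demonstrations. Our main observation is that ***a policy that keeps agreeing with a stable policy must forget its own past, and this agreement can be checked in short runs.*** The learner does not know which policy is stable, so it demands agreement with every policy that fits the demonstrations. A stable clone meets this demand because it stays near the expert's states, where all those policies act alike.

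We make three contributions.

**1. We show that short runs certify long runs.** If a policy usually agrees with a stable policy in short test runs, then those runs reproduce its true behavior throughout the horizon (Theorem 3.3). The test runs may start from arbitrary distributions, and the number of states plays no role.

**2. We derive a hybrid algorithm, `HyVE`, for unrealizable experts.** If the class contains a stable clone, `HyVE` solves the IRL game over the stable clones to any additive accuracy. It also has a linear-in-horizon guarantee of the DAgger type (Theorem 3.6). Its sample complexity is polynomial for fixed $\tau$ and $A$. When the demonstrations cover the clone's recoveries, it is polynomial in these parameters too (Corollary 3.7).

**3. We show what cannot be removed.** Without interaction, errors compound even when a stable clone exists. Without stability, every hybrid learner needs $e^{\Omega(\epsilon H)}$ episodes on a problem that resets solve in polynomial time. Exponential cost in the number of undemonstrated decisions is unavoidable (Theorems 4.1 and 4.2).

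## 2. Related Work

**Efficient Inverse Reinforcement Learning.** The `HyPE` algorithm of Ren et al. (2024) inherits Bellman completeness and low bilinear rank as assumptions from Song et al. (2022). Their `HyPER` algorithm builds on Vemula et al. (2023) and needs an accurate model class. Other reset-free methods rely on a discriminator class closed under Bellman backups (Sun et al., 2019) or on estimated density ratios (Spencer et al., 2021). Our exploration uses only the policy class.

**Imitation under Misspecification.** The closest work is that of Espinosa-Dice et al. (2025), who avoid compounding errors using resets and a policy completeness condition. Using a construction of Jia et al. (2023), they also show that misspecified IRL is hard in general. Our Theorem 4.1 gives hardness in a case that resets make easy. Foster et al. (2024) and Rohatgi et al. (2025) study the horizon dependence of cloning. Li & Zhang (2024), Viano et al. (2026) and Zhang et al. (2026) study learners that receive expert feedback on their own trajectories, which ours does not.

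**Evaluating Many Policies at Once.** Importance sampling over whole episodes costs $A^H$ (Kearns et al., 1999). Krishnamurthy et al. (2025) show that agnostic policy learning stays hard even with a good reset distribution. Our estimator is a version of the partial-history importance weighting of Hu & Wager (2023), whose rates have the same kind of mixing-dependent exponent. They assume that each evaluated policy mixes. We must find out which policies do, and estimating a mixing time directly takes a number of samples that grows with the state space (Hsu et al., 2015).

**Borrowed Tools.** Disagreement as a sign of distribution shift appears in Ben-David et al. (2010) and, for imitation, in Brantley et al. (2020). Our coupling follows the classical small-set method (Rosenthal, 1995). We also use Scheffé tests (Devroye & Lugosi, 2001) and the Soft-Bayes update (Orseau et al., 2017). Training a proposal distribution for coverage is in the spirit of Chen et al. (2025).

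## 3. Hybrid Inverse RL without Realizability

### 3.1. The Imitation Game with an Unrealizable Expert

Consider an MDP with horizon $H$, finite state sets $\mathcal S_1,\dots,\mathcal S_{H+1}$ and $A\ge2$ actions. The start distribution and the transitions are unknown. Each state set contains an absorbing failure state $\bot$ that the learner recognizes, such as a fallen robot. It may be unreachable. The other states are called *live*.

Policies are Markov and may be stochastic and time-dependent. The learner has a finite policy class $\Pi$ and a finite class $\mathcal F_r$ of per-step rewards with values in $[0,1]$. The expert $\pi_E$ never fails and **need not belong to $\Pi$**. The learner receives $N$ independent expert trajectories and may run episodes from the start distribution. With $J(\pi,f)=\mathbb E_\pi\sum_{h=1}^Hf(s_h,a_h)$, the objective is the usual game (Syed & Schapire, 2007; Swamy et al., 2021), namely to minimize

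$$\mathsf{Gap}(\pi)=\max_{f\in\mathcal F_r}\;J(\pi_E,f)-J(\pi,f).$$

A mixture of policies draws one of them at the start of the episode.

We write $d_h^\pi$ and $\rho^\pi_h$ for the laws of $s_h$ and $(s_h,a_h)$, with superscript $E$ for the expert. For an interval $I$ of steps, $\xi_I$ denotes its state-action pairs and $\mathbb P^\pi(\xi_I)$ their probability under $\pi$. We also set $\pi(\xi_I)=\prod_{h\in I}\pi_h(a_h|s_h)$. The *cloning error* of $\pi$ is

$$\mathsf{err}(\pi)=\max_h\ \mathbb E_{s\sim d^E_h}\,\mathrm{TV}\big(\pi_h(s),\pi_{E,h}(s)\big).$$

Fix an integer $\tau\ge1$, an accuracy $\delta\in(0,1)$ and a failure probability $\beta\in(0,1)$. Without optimizing constants, set

$$\eta=\frac{\delta}{400H^2},\qquad R=\Big\lceil 2\cdot10^4\ln\frac1\eta\Big\rceil,\qquad W=R\tau,\qquad \iota=\ln\frac{2H|\Pi||\mathcal F_r|}{\delta\beta}.$$

Divide time into *windows* of $\tau$ steps, and group these into *blocks* of $R$ windows, numbered $1,\dots,n$. Thus $n\le H$, and a block has $W=O(\tau\log(2H/\delta))$ steps. We write $\xi_k$ for the state-action pairs of block $k$. The law of a window or block also includes the state reached at its end.

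To avoid boundary cases, we complete the last block with dummy steps and prepend two dummy blocks, numbered $-1$ and $0$. Dummy steps have one action and no reward. Times outside $1,\dots,H+1$ have a single live state.

### 3.2. Certifying Long Runs through Agreement

For measures on states, let $\mathsf{exc}(\mu\|d)=\sum_{s\ne\bot}(\mu(s)-d(s))_+$. For probability measures with $d(\bot)=0$, we have $\mathrm{TV}(\mu,d)=\mathsf{exc}(\mu\|d)+\mu(\bot)$.

**Definition 3.1 (Stability).** A policy $\pi$ is *$\tau$-stable* if it never fails from the start distribution and, for all $h\le H+1-\tau$ and $s\in\mathcal S_h$,

$$\mathsf{exc}\big(\mathbb P^\pi(s_{h+\tau}=\cdot\mid s_h=s)\ \big\|\ d^\pi_{h+\tau}\big)\le\tfrac18 .$$

If failure is impossible, this says that $\pi$ mixes in $\tau$ steps. In general it permits cliffs, provided that falling off one becomes visible. The condition holds automatically on windows that contain dummy steps.

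**Definition 3.2 (Disagreement).** Along a run of $\pi$, the disagreement with $\pi'$ in window $i$, which has steps $I$, is

$$z_i(\pi,\pi')=\begin{cases}1&\text{if the window ends in }\bot,\\ \big(1-\pi'(\xi_I)/\pi(\xi_I)\big)_+&\text{otherwise.}\end{cases}$$

A block *agrees with $\pi'$* if the sum of $z_i(\pi,\pi')$ over its windows is at most $R/48$.

The learner can compute $z_i$ without knowing the dynamics. Write $\mu\circ\pi$ for the law of a window that starts from $\mu$ and follows $\pi$. For a start state $s$, the transition probabilities cancel in the likelihood ratio, so

$$\mathbb E_\pi[z_i(\pi,\pi')\mid s]=1-\sum_{\omega\text{ ending live}}\min\{(s\circ\pi)(\omega),(s\circ\pi')(\omega)\}\ \ge\ \mathrm{TV}(s\circ\pi,s\circ\pi'). \tag{1}$$

Equality holds if $\pi$ cannot fail in this window from $s$.

**Theorem 3.3 (Short runs certify long runs).** *Let $\pi^\circ$ be $\tau$-stable and let $\pi$ be any policy. For $j=1,\dots,k$, let $Q_j$ be the law of running $\pi$ through blocks $j-1$ and $j$ from an arbitrary state distribution. Suppose that under each $Q_j$, both blocks agree with $\pi^\circ$ with probability at least $1-16\eta$. Then for each $j\le k$, the laws of block $j$ under $Q_j$ and under $\mathbb P^\pi$ differ in total variation by at most $(35j-17)\eta$.*

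*Proof.* Call a state $s$ at the start of window $i$ *calm* if $\mathbb E_\pi[z_i(\pi,\pi^\circ)\mid s]\le1/8$. Let $G_j$ be the event that fewer than $R/3$ windows of block $j$ start in states that are not calm.

*Step 1: agreement implies calm.* If $G_j$ fails and block $j$ agrees with $\pi^\circ$, then

$$\sum_{i\in\text{block }j}\big(\mathbb E[z_i\mid\text{past}]-z_i\big)\ge\frac R{24}-\frac R{48}=\frac R{48}.$$

From any start distribution, the Azuma–Hoeffding inequality bounds the probability of this by $e^{-2R/48^2}\le\eta$. Hence

$$Q_j(G_{j-1}^c)\le17\eta,\qquad Q_j(G_j^c)\le17\eta. \tag{2}$$

*Step 2: calm states couple.* Start from a calm state. By (1), the end-of-window laws under $\pi$ and $\pi^\circ$ share a live part of mass at least $7/8$. By stability, at most $1/8$ of this part exceeds the usual state law of $\pi^\circ$ at that time. The end law under $\pi$ is therefore within $1/4$ of that usual law. So the end laws under $\pi$ from any two calm states are within $1/2$ of each other.

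*Step 3: couple the true run to the test run.* Let $X\sim\mathbb P^\pi$ and $X'\sim Q_j$. In each window of block $j-1$, couple their end states maximally. Once their states coincide at a window boundary, let the runs move together.

Let $L_i$ count those of the first $i$ windows in which both runs start calm. Let $U_i$ indicate that the states differ after $i$ windows. By Step 2, $2^{L_i}U_i$ is a supermartingale that starts at most at $1$. If both runs satisfy $G_{j-1}$, then $L_R\ge R/3$. Thus the probability that both satisfy $G_{j-1}$ and have not merged is at most $2^{-R/3}\le\eta$. With (2), this gives

$$\Pr\big(X\in G_{j-1},\ X\text{ and }X'\text{ differ on block }j\big)\le18\eta. \tag{3}$$

*Step 4: errors add across blocks.* By (2) and (3), $\mathbb P^\pi(G_{j-1}\cap G_j^c)\le35\eta$. The dummy block satisfies $G_0$ surely, so $\mathbb P^\pi(G_{j-1}^c)\le35(j-1)\eta$. Adding this to (3) proves the claim. ∎

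The bound in (3) does not involve the error from earlier blocks. This is why the final error is linear in the number of blocks, and why blocks of logarithmic length suffice.

### 3.3. `HyVE`: Policy-Based Hybrid Inverse RL

To use Theorem 3.3 for all policies at once, we simulate the test runs by importance sampling. Uniform actions always work, at a cost exponential in $W$. Demonstrations can do much better, because the learner only has to guess the decisions that the expert does not show.

**Definition 3.4 (Coverage).** Let $b\ge0$ be an integer and $C\ge1$. A policy $\pi$ is *$(b,C)$-demonstrated* if in each block the following holds with $\mathbb P^\pi$-probability at least $1-\eta$. One can delete at most $b$ of the block's real steps so that every remaining maximal interval $I$ of real steps satisfies $\mathbb P^\pi(\xi_I)\le C\,\mathbb P^E(\xi_I)$.

This condition concerns only the trajectories of $\pi$ itself. Every policy is $(W,1)$-demonstrated, so choosing $b=W$ removes it. Our benchmark is the set of stable clones

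$$\Pi_\star=\{\pi\in\Pi:\ \pi\text{ is }\tau\text{-stable and }(b,C)\text{-demonstrated, and }\mathsf{err}(\pi)\le\epsilon\}.$$

The learner knows $\tau,\epsilon,b,C$ but not $\Pi_\star$. Define

$$K=2\min\Big\{A^W,\ \big((H+1)A\big)^b\big(96CH^2/\eta\big)^{b+1}\Big\}.$$

For a randomized exploration rule $\nu_k$ on block $k$, let $\nu_k(\xi_k)$ be the probability that it chooses the actions of $\xi_k$ when shown the states of $\xi_k$.

**Lemma 3.5 (What the demonstrations provide).** *Suppose $\Pi_\star\neq\emptyset$. From $N=O((\epsilon^{-2}+CH^4\delta^{-2})\iota)$ demonstrations, one can compute the following with probability at least $1-\beta/2$:*

1. *a set $V\subseteq\Pi$ that contains $\Pi_\star$ and whose members have cloning error at most $5\epsilon$;*
2. *rules $\nu_k$ of full support such that $\mathbb P^\pi\big(\pi(\xi_k)>K\nu_k(\xi_k)\big)\le2\eta$ for all $k$ and all $\pi\in\Pi_\star$;*
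3. *estimates $\hat J_E(f)$ within $\delta/4$ of $J(\pi_E,f)$ for all $f\in\mathcal F_r$.*

The proof is in Appendix A.2. For a candidate $\pi$, let $c_j$ indicate that $\pi(\xi_j)\le K\nu_j(\xi_j)$ and that block $j$ ends live. Put $w_j=c_j\,\pi(\xi_j)/\nu_j(\xi_j)\in[0,K]$. We call the resulting method **Hy**brid **V**erification and **E**limination.

> **Algorithm 1: `HyVE`**
>
> **Input:** Demonstrations, classes $\Pi$ and $\mathcal F_r$, batch size $m=\Theta(K^6\eta^{-2}\iota)$.
>
> Compute $V$, $(\nu_k)$ and $\hat J_E$ from Lemma 3.5. Set $V_0=V$.
>
> **For** $k=1,\dots,n$:
>
> 1. `// Reach the test blocks without resets`
>    Choose any $\sigma\in V_{k-1}$. Run $m$ episodes that follow $\sigma$ until block $k-2$ begins, and then follow $\nu_{k-2},\nu_{k-1},\nu_k$.
> 2. `// Simulate a short run of each candidate`
>    For $\pi\in V_{k-1}$, let $\hat a$ be the sample mean of $w_{k-2}$. Let $\hat Q_k[g]$ be the sample mean of $w_{k-2}w_{k-1}w_k\,g$, divided by $\hat a$.
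> 3. `// Test against every policy that fits the demonstrations`
>    Keep $\pi$ in $V_k$ if $\hat a\ge1/2$ and, for all $\pi'\in V$:
>    - (T1) $\hat Q_k[\mathbf 1\{\text{blocks }k-1\text{ and }k\text{ agree with }\pi'\}]\ge1-15\eta$;
>    - (T2) $\hat Q_k[z_i(\pi,\pi')]\le16\tau\epsilon+3\eta$ for all windows $i$ of block $k$.
>
> For $\pi\in V_n$, set $\hat J(\pi,f)=\sum_k\hat Q_k\big[\sum_{h\in\text{block }k}f(s_h,a_h)\big]$.
>
> **Return** the mixture $\hat\pi$ over $V_n$ that minimizes $\max_f\hat J_E(f)-\hat J(\hat\pi,f)$, extending $\hat J$ linearly.

The three blocks have different jobs. In the first, a stable candidate sheds the influence of $\sigma$, and runs that fail or lose coverage are discarded. In the second, the test run couples with the true run. The third supplies the estimates.

**Theorem 3.6 (`HyVE` Performance Bound).** *Suppose $0<\epsilon\le10^{-3}/\tau$ and $\Pi_\star\ne\emptyset$. `HyVE` uses $O((\epsilon^{-2}+CH^4\delta^{-2})\iota)$ demonstrations and*

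$$O(K^6H^5\delta^{-2}\iota)\ \le\ \min\Big\{(2H/\delta)^{O(\tau\log A)},\ (2ACH/\delta)^{O(b+1)}\Big\}\cdot\iota$$

*episodes. With probability at least $1-\beta$, the following hold.*

1. ***Evaluation.*** *We have $\Pi_\star\subseteq V_n$, and $|\hat J(\pi,f)-J(\pi,f)|\le\delta/4$ for all $\pi\in V_n$ and $f\in\mathcal F_r$.*
2. ***Matching the best stable clone.***
$$\mathsf{Gap}(\hat\pi)\le\min_{\bar\pi\in\Delta(\Pi_\star)}\mathsf{Gap}(\bar\pi)+\delta .$$
3. ***No compounding.*** *Every $\pi\in V_n$, and hence $\hat\pi$, satisfies*
$$\sum_{h=1}^H\mathrm{TV}(\rho_h^\pi,\rho_h^E)\le40\tau\epsilon H+\delta .$$

The proof is in Appendix A.3. Part 2 is the guarantee of an exact IRL solver over $\Pi_\star$. It has no approximation factor and no term in $\epsilon$. If some stable clone makes only harmless mistakes, the learner's gap is at most $\delta$, even when $\epsilon H\gg1$. By Part 1, returning the best single member of $V_n$ likewise matches the best single stable clone.

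Part 3 bounds the loss under every reward in $[0,1]$, including rewards outside $\mathcal F_r$. The game itself is solved after all interaction has ended, so its iterations cost no further episodes.

### 3.4. When the Demonstrations Cover the Recoveries

We now derive Definition 3.4 from more familiar conditions. Say that a function $\phi_h(s)$ is *at most $x$ one step ahead* if $\mathbb E[\phi_h(s_h)\mid s_{h-1},a_{h-1}]\le x$ for all $h$, $s_{h-1}$ and $a_{h-1}$. For $h=1$, the expectation is over the start distribution. This is weaker than a bound at every state, since it allows large errors at rare states.

**Corollary 3.7.** *Let $\pi^\circ\in\Pi$ be $\tau$-stable, with $\mathsf{err}(\pi^\circ)\le\epsilon\le10^{-3}/\tau$. Suppose $d_h^{\pi^\circ}\le C_0d_h^E$ for all $h$. In each case below, $b$ and $C$ can be chosen so that $\pi^\circ\in\Pi_\star$ and Theorem 3.6 holds with polynomially many demonstrations.*

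1. *If $\chi^2(\pi^\circ_h(s)\|\pi_{E,h}(s))$ is $O(1/\tau)$ one step ahead, then $\mathrm{poly}(C_0,H,1/\delta)\cdot\iota$ episodes suffice.*
2. *If $\mathrm{TV}(\pi^\circ_h(s),\pi_{E,h}(s))$ is at most $\epsilon$ one step ahead, then $(2AC_0H/\delta)^{O(\log(2H/\delta))}\iota$ episodes suffice. If also $\tau\epsilon\le(\delta/H)^\gamma$ for a fixed $\gamma\in(0,1]$, then the exponent is $O(1/\gamma)$ for all large enough $H/\delta$.*

The proof is in Appendix A.4. None of these exponents grows with $\tau$, and the second case allows deterministic experts.

### 3.5. Choosing a Method under Misspecification

If the expert can be queried, DAgger is the simplest choice. If resets are available and the class is approximately policy complete, the method of Espinosa-Dice et al. (2025) applies and is computationally practical. `HyVE` addresses the case in which neither kind of access exists.

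Stability of a clone can also be inherited from the expert. Suppose that failure is impossible and that the expert is $\tau$-stable. Then any policy within $\epsilon\le10^{-3}/\tau$ of the expert one step ahead is $3\tau$-stable (Appendix A.4).

`HyVE` has two main limitations. Its running time is polynomial in $|\Pi|$ rather than in $\log|\Pi|$. Also, Definition 3.1 excludes clones that occasionally fail, as well as clones whose state retains a random context for the whole episode.

## 4. Lower Bounds

This section answers three questions.

1. **Is interaction needed once a stable clone exists?** Yes.
2. **Can stability be dropped?** No, even with perfect state coverage.
3. **Must undemonstrated decisions cost exponentially many episodes?** Yes, even with a generative model.

Throughout, $\mathcal F_r$ contains only the reward $\mathbf 1\{s\neq\bot\}$, so a policy that never fails has gap zero. The learner may output any history-dependent policy. Each bound holds for every number $N$ of demonstrations, on some instance of a family whose state space may grow with $N$. The proofs are in Appendix B.

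**Theorem 4.1.** *Let $H$ be even and $\epsilon\in(0,1]$. There are two families of instances with $A=2$ and $|\Pi|=2^{H/2}$. In every instance, some $\pi^\circ\in\Pi$ never fails, has $\mathsf{err}(\pi^\circ)\le\epsilon$ and $d^{\pi^\circ}_h=d^E_h$ for all $h$, and has $\chi^2$-divergence from the expert at most $2\epsilon$ one step ahead.*

1. *In the first family, $\pi^\circ$ is $1$-stable. Every learner without interaction has expected gap at least $\frac H4\min\{1,\epsilon H/12\}$.*
2. *In the second family, every learner with at most $\frac14e^{\epsilon H/12}-1$ episodes has expected gap at least $H/4$. Yet $O(H\epsilon^{-1}\ln(H/\beta))$ rollouts from the expert's state distributions identify $\pi^\circ$ with probability $1-\beta$.*

For $\epsilon\le10^{-3}$, `HyVE` reaches gap $\delta$ on the first family with polynomially many samples, by Corollary 3.7. The second family refutes the unrestricted conjecture for every hybrid algorithm with a polynomial budget.

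**Theorem 4.2.** *Let $A\ge2$, $\epsilon\in(0,1]$ and $H\ge4W$. Count each episode or generative-model query as one interaction. In each case below there is a family in which $\Pi_\star$ is nonempty, and so contains a policy of gap zero.*

1. *Let $2\le b\le\tau$ and $C=1$. There is a family with $|\Pi|=A^{b-1}$ on which every learner with at most $A^{b-1}/2-1$ interactions has expected gap at least $\frac H{64}\min\{1,\frac{\epsilon H}{2W}\}$.*
2. *Let $b=W$, $\tau\ge8$ and $\epsilon H\ge200\delta$, and put $\ell=\lfloor\frac\tau8\ln\frac{\epsilon H}{64\delta}\rfloor$. There is a family with $|\Pi|=A^\ell$ on which every learner with at most $A^\ell/2-1$ interactions has expected gap at least $\delta$.*

In Part 2, $A^\ell=(\epsilon H/\delta)^{\Omega(\tau\log A)}$. For fixed $\tau$ and $\epsilon$ and large $H$, the exponent $\tau\log A$ in Theorem 3.6 is therefore optimal up to a constant factor.

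## 5. Conclusion

Hybrid access alone does not prevent compounding errors when the expert is unrealizable. It does prevent them when the class contains a stable clone, and the learner can then match the best such clone to any accuracy. The demonstrations contribute in two ways. They select a set of policies whose mutual agreement certifies long-run behavior, and they tell the learner which action sequences to try. The main open problems are to replace enumeration with an optimization oracle and to handle clones that fail rarely or retain a persistent context.

## A. Proofs

### A.1. Supporting Lemmas

Write $d^\pi_{(i)}$ for the state law at the start of window $i$. In this subsection $\pi^\circ$ is $\tau$-stable, $d_i=d^{\pi^\circ}_{(i)}$, and $P_i$ is its transition kernel across window $i$.

**Lemma A.1 (Contraction).** *Every probability measure $\mu$ satisfies $\mathsf{exc}(\mu P_i\|d_{i+1})\le\frac14\mathsf{exc}(\mu\|d_i)$.*

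*Proof.* Let $u$ be the live part of $(\mu-d_i)_+$, and let $x$ be its mass. The measure $(d_i-\mu)_+$ has mass at least $x$, so choose $v\le(d_i-\mu)_+$ of mass $x$. The live part of $\mu$ is at most $d_i-v+u$. Since $\bot$ is absorbing, on live states we have

$$\mu P_i-d_{i+1}\le(uP_i-x\,d_{i+1})+(x\,d_{i+1}-vP_i).$$

By stability, the positive part of the first bracket has live mass at most $x/8$.

The measure $v$ lies on the support of $d_i$, from which $\pi^\circ$ never fails. So $vP_i$ and $x\,d_{i+1}$ have the same live mass, and the positive and negative parts of the second bracket have equal mass. By stability, this mass is also at most $x/8$. ∎

**Lemma A.2 (Drift).** *Suppose a policy $\pi$ has $\mathrm{TV}(d^\pi_{(i)}\circ\pi,\ d^\pi_{(i)}\circ\pi^\circ)\le x$ for all $i\le i_0$. Then for all $i\le i_0$,*

$$\mathrm{TV}(d^\pi_{(i)},d_i)\le\tfrac43x+d^\pi_{(i)}(\bot),\qquad \mathrm{TV}(d^\pi_{(i)}\circ\pi,\ d_i\circ\pi^\circ)\le\tfrac73x+d^\pi_{(i)}(\bot).$$

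*Proof.* Let $e_i=\mathsf{exc}(d^\pi_{(i)}\|d_i)$. It starts at zero, and Lemma A.1 gives $e_{i+1}\le e_i/4+x$. So $e_i\le4x/3$, which is the first bound. The second follows by the triangle inequality through $d^\pi_{(i)}\circ\pi^\circ$. ∎

Coupling the actions step by step shows that every policy $\pi$ satisfies

$$\mathrm{TV}(d^E_{(i)}\circ\pi_E,\ d^E_{(i)}\circ\pi)\le\tau\,\mathsf{err}(\pi). \tag{4}$$

If $\mathsf{err}(\pi^\circ)\le\epsilon$, then Lemma A.2 applied to the expert gives

$$\mathrm{TV}(d^E_{(i)},d_i)\le\tfrac43\tau\epsilon,\qquad \mathrm{TV}(d^E_{(i)}\circ\pi_E,\ d_i\circ\pi^\circ)\le\tfrac73\tau\epsilon. \tag{5}$$

**Lemma A.3 (Stable clones agree with all clones).** *Suppose $\mathsf{err}(\pi^\circ)\le\epsilon\le10^{-3}/\tau$ and $\mathsf{err}(\pi')\le5\epsilon$. Under $\mathbb P^{\pi^\circ}$, each $z_i(\pi^\circ,\pi')$ has mean at most $8\tau\epsilon$, and each block agrees with $\pi'$ with probability at least $1-\eta$.*

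*Proof.* Since $\pi^\circ$ never fails, (1) gives $\mathbb Ez_i=\mathbb E_{s\sim d_i}\mathrm{TV}(s\circ\pi^\circ,s\circ\pi')$. By (5), replacing $d_i$ with $d^E_{(i)}$ changes this by at most $\frac43\tau\epsilon$. After the replacement, it is at most $6\tau\epsilon$ by (4). This proves the first claim.

Any two states in the support of $d_i$ have $P_i$-laws within $1/4$ of each other, and these laws lie on the support of $d_{i+1}$. Their laws $j$ windows later are thus within $4^{-j}$.

Reveal the windows of a block one at a time. Each increment of the Doob martingale of $\sum_iz_i$ then has conditional range at most $1+\sum_{j\ge0}4^{-j}=7/3$. The mean of the sum is at most $0.008R\le R/48-R/80$. By Azuma–Hoeffding, the probability that the sum exceeds $R/48$ is at most

$$\exp\Big(-\frac{2R}{80^2(7/3)^2}\Big)\le e^{-R/20000}\le\eta.\qquad∎$$

### A.2. Proof of Lemma 3.5

We allow failure probability $\beta/6$ for each part. Part 3 is Hoeffding's inequality.

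**Part 1.** For $\pi,\pi'\in\Pi$ and a step $h$, let $T(s,a)=\mathbf 1\{\pi_h(a|s)>\pi'_h(a|s)\}$. Write $T(s,\pi)$ for its mean over $a\sim\pi_h(s)$. Define

$$D_h(\pi,\pi')=\mathbb E_{s\sim d^E_h}\big[T(s,\pi)-T(s,\pi_E)\big].$$

The sample means of $T(s_h,\pi)-T(s_h,a_h)$ over $O(\epsilon^{-2}\iota)$ demonstrations estimate all these numbers to within $\epsilon$. Let $V$ contain each $\pi$ whose estimates are at most $2\epsilon$ for all $h$ and $\pi'$.

Every policy of cloning error at most $\epsilon$ lies in $V$. Conversely, take $\pi\in V$ and $\pi^\circ\in\Pi_\star$, and use the test $T$ for this pair. Then

$$\mathbb E_{d^E_h}\mathrm{TV}(\pi_h,\pi^\circ_h)=D_h(\pi,\pi^\circ)+\mathbb E_{d^E_h}\big[T(s,\pi_E)-T(s,\pi^\circ)\big]\le3\epsilon+\epsilon .$$

Hence $\mathsf{err}(\pi)\le5\epsilon$.

**Part 2.** Put $\alpha=\eta/(CH^2)$, $\lambda=\alpha/16$ and $K_0=6/\lambda=96CH^2/\eta$. For a distribution $p$ on $\Pi$, write $p(\xi_I)=\sum_\pi p(\pi)\pi(\xi_I)$. For each of the at most $H^2$ intervals $I$, we first find $p_I$ such that

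$$\mathbb P^E\big(\pi(\xi_I)>K_0\,p_I(\xi_I)\big)\le\alpha\qquad\text{for all }\pi\in\Pi. \tag{6}$$

Let $x_1,\dots,x_N$ be the demonstrations restricted to $I$. Start from the uniform distribution $p_1$ and apply the Soft-Bayes update

$$p_{t+1}(\pi)=p_t(\pi)\Big(1-\lambda+\lambda\frac{\pi(x_t)}{p_t(x_t)}\Big),$$

making no change if $p_t(x_t)=0$. Each $p_t$ is a probability distribution. Let $p_I$ be the average of $p_1,\dots,p_N$.

Fix $\pi$, and let $Y_t=\mathbf 1\{\pi(x_t)>(3/\lambda)p_t(x_t)\}$. The logarithm of the update factor is at least $1$ when $Y_t=1$, and it is always at least $-2\lambda$. Since $p_{N+1}(\pi)\le1$,

$$\sum_tY_t\le\ln|\Pi|+2\lambda N.$$

Let $y_t=\mathbb E[Y_t\mid x_1,\dots,x_{t-1}]$. The products of $e^{y_t/2-Y_t}$ form a supermartingale. So with probability at least $1-\beta'$, we have $\sum_ty_t\le2\sum_tY_t+2\ln(1/\beta')$.

If $\pi(x)>K_0p_I(x)$, Markov's inequality shows that $\pi(x)>(3/\lambda)p_t(x)$ for at least half of the indices $t$. The left side of (6) is therefore at most

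$$\frac2N\sum_ty_t\le8\lambda+\frac{4\ln(|\Pi|/\beta')}N\le\alpha$$

once $N\ge8\ln(|\Pi|/\beta')/\alpha$. Taking $\beta'=\beta/(6H^2|\Pi|)$ gives (6) for all $I$ and $\pi$.

We now define $\nu_k$. With probability $1/2$, it plays uniformly throughout the block. Otherwise it picks uniformly among the subsets of at most $b$ real steps of the block, of which there are at most $(H+1)^b$. It plays uniformly on the chosen steps. On each remaining maximal interval $I$, it follows an independent draw from $p_I$.

If $K=2A^W$, the uniform component proves the claim. Otherwise fix $\pi\in\Pi_\star$. By (6) and a union bound, the $\mathbb P^\pi$-probability that some interval satisfies both

$$\mathbb P^\pi(\xi_I)\le C\,\mathbb P^E(\xi_I)\quad\text{and}\quad\pi(\xi_I)>K_0\,p_I(\xi_I)$$

is at most $H^2C\alpha=\eta$. Outside this event and the exceptional event of Definition 3.4, some deletion leaves at most $b+1$ intervals, each with $\pi(\xi_I)\le K_0p_I(\xi_I)$. Then

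$$\nu_k(\xi_k)\ge\tfrac12\big((H+1)A\big)^{-b}K_0^{-(b+1)}\pi(\xi_k)=\pi(\xi_k)/K.\qquad∎$$

### A.3. Proof of Theorem 3.6

We work on the event of Lemma 3.5.

**The estimates.** At stage $k$, consider following $\sigma$ until block $k-2$ begins and following $\pi$ afterwards. Let $a$ be the probability that $c_{k-2}=1$ in this process. Let $Q_k$ be the conditional law of blocks $k-1$ and $k$ given that event. The event is decided by the start of block $k-1$. So $Q_k$ is a run of $\pi$ from some state distribution, as Theorem 3.3 requires.

Under the law of the collected episodes, importance sampling gives

$$\mathbb E[w_{k-2}]=a,\qquad\mathbb E[w_{k-2}w_{k-1}w_k\,g]=a\,Q_k[c_{k-1}c_k\,g].$$

The functions $g$ that we need are the indicators in (T1), the disagreements in (T2), and the rewards averaged over the real steps of a block. All take values in $[0,1]$, and the weights are at most $K^3$. By Hoeffding's inequality, with probability at least $1-\beta/2$, all these sample means at all stages are accurate to $\eta/10$. On this event, whenever $\hat a\ge1/2$,

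$$\big|\hat Q_k[g]-Q_k[c_{k-1}c_k\,g]\big|\le\eta. \tag{7}$$

**Survivors are evaluated correctly.** Let $\pi\in V_k$, and let $\pi^\circ$ be any member of $\Pi_\star\subseteq V$. Fix $j\le k$. By (T1) and (7), with $Q_j$-probability at least $1-16\eta$, both blocks agree with $\pi^\circ$ and $c_{j-1}c_j=1$.

This has two consequences. First, Theorem 3.3 applies. Second, $|\hat Q_j[g]-Q_j[g]|\le17\eta$. So for each estimated function $g$ of block $j$,

$$\big|\hat Q_j[g]-\mathbb E_\pi[g]\big|\le35j\eta\le35H\eta. \tag{8}$$

Failure forces $c_j=0$, so Theorem 3.3 also shows that $\pi$ fails by the end of block $k$ with probability at most $35H\eta$.

By (T2), (8) and (1), Lemma A.2 applies through block $k$ with $x=16\tau\epsilon+38H\eta$. For every window $i$ up to the end of block $k$, it gives

$$\mathrm{TV}\big(d^\pi_{(i)},d^{\pi^\circ}_{(i)}\big)\le\tfrac43x+35H\eta\le\tfrac14. \tag{9}$$

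Combining its second bound with (5), every real step $h$ in these blocks satisfies

$$\mathrm{TV}(\rho_h^\pi,\rho_h^E)\le\tfrac73x+35H\eta+\tfrac73\tau\epsilon\le40\tau\epsilon+\delta/H. \tag{10}$$

**Stable clones survive.** We show by induction that $\Pi_\star\subseteq V_k$. Assume this for $k-1$, so that $\sigma$ exists, and let $\pi\in\Pi_\star$.

Apply (9) to the survivor $\sigma$, with $\pi$ in the role of $\pi^\circ$. At the start of block $k-2$, the state laws of $\sigma$ and $\pi$ are within $1/4$. For $k\le3$ they are equal. Since $\pi$ never fails, Lemma 3.5 gives $a\ge3/4-2\eta$, and hence $\hat a\ge1/2$.

Apply Lemma A.1 to the $R$ windows of block $k-2$. At the end of that block, the live part of the state law is at most the usual law of $\pi$ plus a measure of mass $4^{-R}\le\eta$. Conditioning on $c_{k-2}=1$ keeps only live mass and multiplies it by at most $1/a\le2$. Therefore

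$$Q_k[g]\le2\,\mathbb E_\pi[g]+2\eta\qquad\text{for all }[0,1]\text{-valued functions }g\text{ of blocks }k-1,k. \tag{11}$$

Fix $\pi'\in V$. By Lemmas 3.5 and A.3, under $\mathbb P^\pi$ each block $j$ has $c_j=0$ or fails to agree with $\pi'$ with probability at most $3\eta$. By (11), this happens in one of the two blocks with $Q_k$-probability at most $14\eta$. With (7), this verifies (T1). Similarly, $Q_k[z_i]\le16\tau\epsilon+2\eta$, which verifies (T2). Hence $\pi\in V_k$.

**Conclusion.** Apply (8) to the average reward of each block, multiply by the block's number of real steps, and sum. This gives $|\hat J-J|\le35H^2\eta\le\delta/4$, which completes Part 1.

The empirical gap of every mixture over $V_n$ is then within $\delta/2$ of its true gap. Since $\Pi_\star\subseteq V_n$, Part 2 follows. Summing (10) over $h$ gives Part 3. The number of episodes is $nm=O(K^6H^5\delta^{-2}\iota)$. ∎

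### A.4. Proof of Corollary 3.7 and of Inherited Stability

The transition probabilities cancel in $\mathbb P^{\pi^\circ}(\xi_I)/\mathbb P^E(\xi_I)$, so this ratio is at most $C_0\,\pi^\circ(\xi_I)/\pi_E(\xi_I)$.

**Case 1.** Let $\kappa=O(1/\tau)$ be the bound on the divergence. Iterated conditioning gives

$$\mathbb E_{\pi^\circ}\big[\pi^\circ(\xi_k)/\pi_E(\xi_k)\big]\le(1+\kappa)^W.$$

By Markov's inequality, $\pi^\circ$ is $(0,C)$-demonstrated with $C=C_0e^{\kappa W}/\eta=C_0\eta^{-O(1)}$. For $b=0$, we have $K\le192CH^2/\eta$.

**Case 2.** Along a run of $\pi^\circ$, mark step $h$ with probability $\big(1-\pi_{E,h}(a_h|s_h)/\pi^\circ_h(a_h|s_h)\big)_+$. Given the history before $s_h$, a mark has probability at most $\epsilon$. A block thus has more than $b$ marks with probability at most $(W\epsilon)^{b+1}/(b+1)!$.

At an unmarked step, action $a$ has weight $\min\{\pi^\circ_h(a|s),\pi_{E,h}(a|s)\}\le\pi_{E,h}(a|s)$. Hence the probability that an interval $I$ has no marks and satisfies $\pi^\circ(\xi_I)>L\,\pi_E(\xi_I)$ is at most $1/L$. Take $L=2H^2/\eta$ and delete the marked steps. A union bound shows that $\pi^\circ$ is $(b,C_0L)$-demonstrated whenever

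$$\frac{(R\tau\epsilon)^{b+1}}{(b+1)!}\le\frac\eta2 .$$

This holds for $b+1=R$, because the left side is then at most $(e\tau\epsilon)^R$. If $\tau\epsilon\le(\delta/H)^\gamma$ and $H/\delta$ is large, then $R\tau\epsilon\le(\delta/H)^{\gamma/2}$, and it holds for $b+1=\lceil6/\gamma\rceil$. ∎

**Inherited stability.** Run the policy from two different states. After the first step, couple each run with the expert for $2\tau$ steps. Each coupling fails with probability at most $2\tau\epsilon$. Over these steps, the expert brings any two state laws within $(1/4)^2$ of each other. The two runs thus end within $1/16+4\tau\epsilon\le1/8$ in total variation, and further steps cannot increase this distance. The policy's usual state law is a mixture of such end laws, so the policy is $3\tau$-stable. ∎

## B. Proofs of the Lower Bounds

In each proof we draw the instance at random and bound the average gap. The learner has $L$ interactions, followed by one evaluation episode of its output policy.

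### B.1. Proof of Theorem 4.1

**Construction.** Draw $\theta\in\{0,1\}^{H/2}$ uniformly. In the first $H/2$ steps, a state consists of a visible bit, *plain* or *gate*, and a label from a large set $X$. A uniformly random partition of $X$ into four equal classes gives each label a flag, *clean* or *doomed*, and a type, *strict* or *lenient*.

At each step, independently, the state is a gate with probability $\epsilon$ and is strict with probability $1/3$. Its label is uniform in the class given by the current flag and type. The flag starts clean. An action is *fatal* if it is taken at a strict gate at step $h$ and differs from $\theta_h$.

- In the first family, a fatal action leads directly to $\bot$. Every other action leads to a clean state.
- In the second family, a fatal action makes the flag permanently doomed. Doomed runs enter $\bot$ after step $H/2$.

All other runs enter a single absorbing live state after step $H/2$.

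The class $\Pi$ consists of the policies $\pi_{\theta'}$ that play $\theta'_h$ at gates and $0$ elsewhere. The expert also plays $0$ away from gates. It plays $\theta_h$ at strict gates, and it plays $\theta_h$ with probability $1/4$ at lenient gates.

The policy $\pi^\circ=\pi_\theta$ never takes a fatal action, so it has the expert's state laws. Its cloning error is $\epsilon\cdot\frac23\cdot\frac34\le\epsilon$. Its divergence one step ahead is at most $\epsilon\cdot\frac23\cdot3=2\epsilon$. In the first family, its next-state law from any state is either its usual law or a point mass at $\bot$, so it is $1$-stable.

**Labels and demonstrations are uninformative.** At most $n_0=(N+L+1)H$ labels are drawn. Drawing them without replacement changes the law of the experiment by at most $2n_0^2/|X|$, which we make as small as needed. By symmetry of the partition, each new label is then uniform among the unused labels, whatever its class. We may therefore treat labels as the learner's own randomness.

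At a gate, the expert plays $\theta_h$ with probability $\frac13+\frac23\cdot\frac14=\frac12$, independently across gates. So the demonstrations are independent of $\theta$.

Consider an episode whose actions are independent of $\theta$ and of the types. Given its visible history, it passes each gate independently with probability $5/6$. It thus avoids all fatal actions with probability

$$(1-\epsilon/6)^{H/2}\le e^{-\epsilon H/12}. \tag{12}$$

**Part 1.** With $L=0$, (12) applies to the evaluation episode, continued with fresh labels past any failure. A fatal action costs at least $H/2$. Since $1-e^{-x}\ge0.6\min\{1,x\}$, the claim holds for large $|X|$.

**Part 2.** Compare the real experiment with one in which every episode is reported to have failed. In the latter, (12) applies to all $L+1$ episodes. The two experiments coincide until some episode avoids all fatal actions. This has probability at most $(L+1)e^{-\epsilon H/12}\le1/4$. Allowing another $1/4$ for repeated labels, the evaluation episode fails with probability at least $1/2$. Its expected loss is at least $H/4$.

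With resets, work backward from $h=H/2$. Start from $d_h^E$, play $0$, and then follow the bits of $\theta$ already found. This fails with probability $\epsilon/3$ if $\theta_h=1$, and it never fails if $\theta_h=0$. So $\lceil3\epsilon^{-1}\ln(H/\beta)\rceil$ rollouts per step determine $\theta$ with probability $1-\beta$. ∎

### B.2. Proof of Theorem 4.2

**Construction.** Fix a depth $1\le\ell\le W-2$ and an exit probability $q$. Take a set $X$ with $|X|\ge2(N+L+1)H$. Draw $\theta\in[A]^\ell$ and a map $g:X\to[A]$ uniformly and independently.

The process normally stays in a safe state $*$. At the first step of each block, a live run is instead at a uniform $x\in X$ with probability $\epsilon$. There, the action $g(x)$ returns to $*$, and any other action leads to the root of an $A$-ary tree of depth $\ell$.

Each action in the tree returns to $*$ with probability $q$ and otherwise descends to the chosen child. Descending to the leaf $\theta$ means returning to $*$. Descending to any other leaf means entering $\bot$. Tree nodes and elements of $X$ belong to $\mathcal S_h$ only at the times when they can be reached.

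The expert plays $g(x)$ at $x$ and action $1$ at $*$. For each $\theta'\in[A]^\ell$, the class contains a policy $\pi_{\theta'}$ that plays action $1$ outside the tree and spells out $\theta'$ inside it. Thus $\pi_\theta$ never fails and has cloning error at most $\epsilon$.

**The gap.** Suppose $L+1\le A^\ell/2$. Consider the null experiment in which every leaf fails. The demonstrations never enter the tree, so the whole null experiment is independent of $\theta$. Including the evaluation episode, it tries at most $L+1$ leaves. Given its outcome, $\theta$ is untried with probability at least $1/2$, and in that case the real experiment is identical to it.

The evaluation episode visits $X$ by step $\lceil H/2\rceil$ with probability at least $\frac12\min\{1,\frac{\epsilon H}{2W}\}$. The first such state $x$ is new to the learner with probability at least $1/2$. If it is new, the learner misses $g(x)$ with probability at least $1/2$. It then reaches a leaf with probability $(1-q)^\ell$. Failing there costs at least $H/2-W\ge H/4$. Multiplying these factors gives

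$$\mathbb E[\mathsf{Gap}]\ge\frac H{64}(1-q)^\ell\min\Big\{1,\frac{\epsilon H}{2W}\Big\}. \tag{13}$$

**Part 1.** Take $q=0$ and $\ell=b-1$. Every excursion from $*$ ends within $b\le\tau$ steps of the start of its block. So from any state, the live part of the law $\tau$ steps later is dominated by the usual law, and $\pi_\theta$ is $\tau$-stable. After deleting the first $b$ steps of a block, the remaining path has probability one under both $\pi_\theta$ and the expert. Hence $\pi_\theta$ is $(b,1)$-demonstrated, and (13) gives the claim.

**Part 2.** Take $q=4/\tau\le1/2$ and the stated $\ell$, which satisfies $1\le\ell\le W-2$. From any of its states, an excursion lasts $\tau$ more steps with probability at most $(1-q)^{\tau-1}\le e^{-3.5}<1/16$.

If $h$ and $h+\tau$ lie in the same block, then both the run started at time $h$ and the usual run have mass at most $1/16$ on that block's excursion at time $h+\tau$. The excess is then at most $1/8$. If $h+\tau$ lies in the next block, all surviving runs have passed through $*$ and the excess is zero. So $\pi_\theta$ is $\tau$-stable.

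Finally, $(1-q)^\ell\ge e^{-8\ell/\tau}\ge64\delta/(\epsilon H)$ and $\min\{1,\frac{\epsilon H}{2W}\}\ge\epsilon$. By (13), the expected gap is at least $\delta$. ∎
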